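# Compositional Density Estimation without Smooth Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which compositional structures circumvent the curse of dimensionality when the hidden components are only assumed to be continuous. The target is a $\beta$-Hölder density on $[0,1]^d$ computed by a directed acyclic graph of arbitrary continuous real-valued gates. When the graph is a tree with maximal fan-in $r$, we show that the minimax squared $L_2$-risk is $n^{-2\beta/(2\beta+r)}$ up to a logarithmic factor. Data-augmented noise contrastive estimation over sparse ReLU networks attains this rate without knowing the shape of the tree. For fixed fan-in and Hölder parameters, its prefactor is polynomial in the size of the tree, whatever the depth. For a general graph we introduce a combinatorial parameter, the block width $w$, and prove that the dimension appearing in the minimax exponent lies between $\sqrt w$ and $3w$. Hence a family of graphs admits a dimension-free exponent if and only if its block width is bounded. One scalar recursion has effective dimension two, while two such recursions run side by side suffer the full curse of dimensionality.

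**Keywords:** Compositional structure, contrastive learning, curse of dimensionality, deep neural network, minimax rate, superposition of functions

## 1. Introduction

Estimating a high-dimensional distribution requires assumptions beyond smoothness. For a $\beta$-Hölder density of $d$ variables, the best possible squared error is of order $n^{-2\beta/(2\beta+d)}$. A leading explanation for the success of deep learning is that realistic targets are compositions of functions with few arguments each.

This explanation has been developed for regression (Horowitz and Mammen, 2007; Juditsky et al., 2009; Bauer and Kohler, 2019; Schmidt-Hieber, 2020), for model selection (Baraud and Birgé, 2014), and for approximation on trees (Poggio et al., 2017; Bachmayr et al., 2021). Recent extensions treat low-dimensional supports (Nagler and Langer, 2026) and norm-constrained networks on general graphs (Huang et al., 2026). All of these results combine two assumptions. One specifies which quantities each component may read. The other requires every component to satisfy a quantitative smoothness bound.

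The second assumption concerns objects that are neither observed nor identifiable. Applying a homeomorphism to a hidden variable changes the smoothness of the components and leaves the target unchanged. Nevertheless, the assumption cannot always be dropped. By Kolmogorov (1957), one fixed composition of sums and continuous univariate functions represents every continuous function on the cube. Some smaller formats are known to be restrictive (Buck, 1982; Farhoodi et al., 2019), but those results do not give statistical rates.

For density estimation, compositional rates were obtained by Bos and Schmidt-Hieber (2024), and by Li and Lin (2026) with a data-augmented form of noise contrastive estimation (Gutmann and Hyvärinen, 2012). Theorem 18 of Li and Lin (2026) assumes both that the density is $\beta$-Hölder and that its components are smooth. Its exponent depends only on the components, and its constant grows exponentially with the depth of the composition.

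In this paper we keep the assumption on the density and ask only continuity of the components. The question is then whether the wiring alone can remove the curse of dimensionality. To our knowledge, minimax rates under these assumptions were not known even for binary trees. Our contributions are the following.

(i) For every tree of scalar gates with maximal fan-in $r$, the minimax squared $L_2$-risk is $n^{-2\beta/(2\beta+r)}$ up to a logarithmic factor. The estimator of Li and Lin (2026), used with sparse networks, attains it. For fixed $r$ and Hölder parameters, the prefactor is polynomial in the number of nodes.

(ii) For every directed acyclic graph of scalar gates, with block width $w$, the same estimator attains $n^{-2\beta/(2\beta+3w)}$ up to a logarithmic factor. The bound is stable when the structure holds only approximately in the supremum norm.

(iii) For every such graph, no estimator beats $n^{-2\beta/(2\beta+\sqrt w)}$. Bounded block width is therefore necessary and sufficient for a dimension-free exponent. We do not determine the exact exponent for every graph.

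Section 2 describes the estimator and defines block width. Section 3 gives the upper bounds, and Section 4 gives the lower bound and the resulting characterization. Section 5 contains examples and Section 6 concludes. Proofs are in Appendix A, and the standard results they use are stated in Appendix B.

## 2. Contrastive estimation of compositional densities

### 2.1 Methodology

We observe independent $X_1,\dots,X_n$, $n\ge2$, with density $f_0$ on $[0,1]^d$. We use the estimator of Li and Lin (2026) with a uniform reference and with both of their sample-size ratios equal to one.

**Step 1.** Draw independent uniform points $\tilde Z_1,\dots,\tilde Z_n$ and pool them with the data. The pooled sample corresponds to the mixture $f_{\mathcal M}=(1+f_0)/2$.

**Step 2.** Draw further independent uniform points $Z_1,\dots,Z_{2n}$. With $\phi_1(u)=\log(1+1/u)$ and $\phi_0(u)=\log(1+u)$, put
$$
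\hat R(f)=\frac1{2n}\Big\{\sum_{i=1}^n\big[\phi_1(f(X_i))+\phi_1(f(\tilde Z_i))\big]+\sum_{i=1}^{2n}\phi_0(f(Z_i))\Big\}.
$$
Let $\hat f_{\mathcal M}$ minimize $\hat R$ over a class $\mathcal F_n$, up to an error of $1/n$.

**Step 3.** Report
$$
\tilde f_n=2\hat f_{\mathcal M}-1. \tag{1}
$$

### 2.2 Deep neural networks

A network is a feedforward arrangement of ReLU units with one affine output unit. Connections may skip layers. Its size is the number of connections plus the number of biases, and its depth is the number of layers. The weights are unrestricted.

Fix $B_0\ge2$. We write $\mathcal F(\mathcal D,\mathcal S)$ for the functions obtained by clipping to $[1/2,B_0]$ the output of a network of depth at most $\mathcal D$ and size at most $\mathcal S$. Every connection pattern within these limits is allowed.

### 2.3 Architectures and block width

**Definition 1 (Architecture)** *An architecture $\mathcal A$ is a finite directed acyclic graph with $d$ sources, called inputs, and one further node, the output, which is its only sink. Nodes other than inputs are called gates. The architecture computes $f:[0,1]^d\to\mathbb R$ if each gate can be assigned a continuous real-valued function of its predecessors so that the output is $f(x)$ whenever the inputs are $x_1,\dots,x_d$.*

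Let $N$ be the number of nodes. The fan-in of a gate is its number of predecessors. We call $\mathcal A$ a *tree* if every node, including every input, has at most one successor.

Let $\mathrm{An}(v)$ consist of $v$ and all nodes with a path to $v$. A set $U$ of nodes is *closed* if it contains the predecessors of its members. We write $I(U)$ for the set of inputs in $U$.

We partition a closed set $U$ into *blocks* by visiting its nodes in reverse topological order. If a node has successors and all of them lie in one existing block, it joins that block. Otherwise it starts a new block and is called its *root*. This is a form of the dominator decomposition of a flow graph (Lengauer and Tarjan, 1979). Three properties follow from the construction:

- (B1) Every edge leaving a block starts at its root.
- (B2) Every node of a block has a path to the root within the block.
- (B3) A root other than the output has a successor outside $U$, or has successors in two different blocks.

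Let $b(U)$ be the number of blocks containing an input. Let $b_0(U)$ be the number of blocks that no edge enters from outside. Each such block contains an input, so $b_0(U)\le b(U)$.

**Definition 2 (Block width)** *A cut at a gate $v$ is a closed set $U\subseteq\mathrm{An}(v)\setminus\{v\}$ such that every node of $U$ with no successor in $U$ has an edge to $v$ or to a node outside $\mathrm{An}(v)$. Put*
$$
w=\max_U b(U),\qquad w_0=\max_U b_0(U),
$$
*where $U$ ranges over all cuts at all gates. We call $w=w(\mathcal A)$ the block width.*

In a tree, a cut at $v$ is a union of subtrees rooted at predecessors of $v$, and each subtree is one block. Thus $w=w_0=r$ for a tree with maximal fan-in $r$. Our bounds involve the two numbers
$$
\overline d=\begin{cases}r,&\text{if }\mathcal A\text{ is a tree},\\ 3w,&\text{otherwise},\end{cases}
\qquad\qquad
\underline d=\max\{\lceil\sqrt w\,\rceil,\ w_0\}.
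$$

## 3. Theoretical analysis

Throughout, $\|\cdot\|_2$ is the Lebesgue $L_2$-norm on $[0,1]^d$. The Hölder class is recalled in Definition 14.

**Assumption 3 (Hölder smoothness)** *The target $f_0$ belongs to $\mathcal H^\beta([0,1]^d,B_0)$, where $\beta>0$ and $B_0\ge2$.*

**Assumption 4 (Compositional structure)** *The architecture $\mathcal A$ computes a function $f^\circ$ with $\|f_0-f^\circ\|_\infty\le\delta$.*

The main case is $\delta=0$. No modulus of continuity is imposed on the gates.

### 3.1 Error decomposition

The first step is a standard oracle inequality. We prove it in Appendix A.1 because our network class differs from that of Li and Lin (2026).

**Lemma 5 (Error decomposition)** *Suppose that $f_0\le B_0$ and $\mathcal F_n=\mathcal F(\mathcal D,\mathcal S)$ with $\mathcal S\ge\max\{d,2\}$. Then*
$$
\mathbb E\|\tilde f_n-f_0\|_2^2\le c_1\Big\{\inf_{f\in\mathcal F_n}\|f-f_{\mathcal M}\|_2^2+\mathcal S\mathcal D\log\mathcal S\,\frac{\log n}{n}\Big\},
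$$
*where $c_1$ depends only on $B_0$.*

### 3.2 Approximation error

The usual method approximates each component and composes the approximations. That method is unavailable here, since a continuous gate can be arbitrarily hard to approximate. The next theorem, proved in Appendix A.2, approximates the target without approximating its gates.

**Theorem 6 (Approximation error)** *Let $f_0$ be any function satisfying Assumptions 3 and 4. For every $\varepsilon\in(0,1]$ there is a network $\varphi$ with*
$$
\|\varphi-f_0\|_\infty\le\varepsilon+17wN\delta
$$
*whose depth and size are at most*
$$
\mathcal D_\varepsilon=c_2N^2\log(N/\varepsilon),\qquad
\mathcal S_\varepsilon=c_2N^{2+(2+1/\beta)\overline d}\,\varepsilon^{-\overline d/\beta}\log(N/\varepsilon).
$$
*The constant $c_2$ depends only on $\beta$, $B_0$ and $w$.*

The inputs of a block affect the output only through the value of its root. By the intermediate value theorem, every value of the root is attained on an axis-parallel path from its minimizer to its maximizer. We may therefore move the inputs of the block onto that path. Along each segment of the path the target itself is smooth, so it can be interpolated on a grid. Each block thus costs one dimension. Repeating this operation along the graph expresses the target through finitely many small tables.

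**Remark 7** *Theorem 6 cannot be obtained by replacing the gates with equally smooth ones. Let $\varrho$ be the distance from $(x_1,x_2)$ to $(1/2,1/2)$. The density proportional to $1+\varrho^2x_3+\varrho^3x_3^2$ is $3$-Hölder and has the form $g(h(x_1,x_2),x_3)$. It has no such representation with $g,h\in C^2$.*

*Indeed, evaluating at three values of $x_3$ would give $\varrho^2=G_1(h)$ and $\varrho^3=G_2(h)$ with $G_1,G_2\in C^2$. The value $h_0$ of $h$ at the center is then attained nowhere else, so the gradient of $h$ vanishes there and $|h-h_0|\lesssim\varrho^2$. The first identity gives $\varrho^2\lesssim|h-h_0|$. Hence $G_2(h)\asymp|h-h_0|^{3/2}$, which contradicts Taylor's formula for $G_2$.*

### 3.3 Non-asymptotic error bound

**Theorem 8 (Non-asymptotic error bound)** *Suppose that the density $f_0$ satisfies Assumptions 3 and 4. Take $\mathcal F_n=\mathcal F(\mathcal D_\varepsilon,\mathcal S_\varepsilon)$ with $\varepsilon=n^{-\beta/(2\beta+\overline d)}$. Then the estimator (1) satisfies*
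$$
\mathbb E\|\tilde f_n-f_0\|_2^2\le c_3\Big\{N^{4+(2+1/\beta)\overline d}\;n^{-\frac{2\beta}{2\beta+\overline d}}\log^4(Nn)+N^2\delta^2\Big\},
$$
*where $c_3$ depends only on $\beta$, $B_0$ and $w$.*

The proof is in Appendix A.3. The estimator uses the architecture only through $N$, $w$ and $\overline d$. Multiplying the right-hand side by $B_0$ bounds the $L_2(f_0)$-risk studied by Li and Lin (2026). Its square root bounds the expected total variation distance.

For a tree, gates of fan-in one can be absorbed into their neighbors, so we may take $N\le2d$. The prefactor is then polynomial in $d$, even when the depth is of order $d$.

Theorem 18 of Li and Lin (2026) has an exponent determined by $\min_i\beta_i^*/d_i$. Here $d_i$ is the number of arguments in layer $i$, and $\beta_i^*=\beta_i\prod_{j>i}\min\{\beta_j,1\}$ is formed from the smoothness indices of the components. On a tree, Theorem 8 gives a polynomially faster rate whenever $\beta/r$ exceeds this minimum. It also applies when the components have no Hölder regularity. The two results are complementary, since their theorem allows smooth components on graphs of large block width.

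## 4. When the curse of dimensionality can be circumvented

We now show that large block width always permits a high-dimensional family of smooth functions. Fix a nonzero $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$.

**Lemma 9 (Arbitrary patterns of bumps)** *Every architecture has $m=\underline d$ distinct inputs, labeled $x_1,\dots,x_m$ without loss of generality, with the following property. For every $k\ge1$ and every $\sigma:\{0,\dots,k-1\}^m\to\{0,1\}$, the architecture computes*
$$
F_\sigma(x)=\sum_{j}\sigma(j)\prod_{i=1}^m\psi(kx_i-j_i).
$$

The construction, given in Appendix A.4, sends two signals from each selected input. One is the index of its grid cell, encoded by a staircase function as in Kolmogorov (1957). The other is the height of its bump. The index is meaningless between cells, and the height must cancel it there. The difficulty is that the two kinds of signal may have to share scalar gates. We route them so that, whenever some height is zero, at least one zero reaches the output uncorrupted.

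Let $\mathcal P(\mathcal A)$ be the set of densities in $\mathcal H^\beta([0,1]^d,B_0)$ computed by $\mathcal A$, and let
$$
\mathfrak M_n(\mathcal A)=\inf_{\hat f}\sup_{f_0\in\mathcal P(\mathcal A)}\mathbb E\|\hat f-f_0\|_2^2 .
$$

**Theorem 10 (Minimax lower bound)** *For every architecture, every $\beta>0$ and every $B_0\ge2$,*
$$
\mathfrak M_n(\mathcal A)\ge c_4\,n^{-\frac{2\beta}{2\beta+\underline d}},
$$
*where $c_4>0$ depends only on $\beta$ and $\underline d$.*

The proof is in Appendix A.5. Combining Theorems 8 and 10 gives our main conclusion.

**Corollary 11 (Characterization)** *Fix $\beta>0$ and $B_0\ge2$.*

*(a) For every tree with maximal fan-in $r$, $\mathfrak M_n(\mathcal A)$ is of order $n^{-2\beta/(2\beta+r)}$ up to a factor $\log^4n$.*

*(b) For any family of architectures, there is an $\alpha>0$ such that $\mathfrak M_n(\mathcal A)=O(n^{-\alpha})$ for every member $\mathcal A$ if and only if the block widths in the family are bounded.*

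## 5. Examples

**One recursion.** Let $y_1=x_1$ and $y_i=g_i(y_{i-1},x_i)$, with output $y_d$ and $d\ge2$. This is a binary tree, so the minimax rate is $n^{-\beta/(\beta+1)}$ up to logarithms. Sums and products can also be arranged as binary trees. The upper bound therefore covers Hölder densities with nested additive structure and unknown continuous links, provided that each variable appears once.

**A recursion with a sliding window.** Let $y_p$ read $x_1,\dots,x_p$, and let $y_i$ read $y_{i-1},x_{i-p+1},\dots,x_i$ for $p<i\le d$. This architecture includes Markov chains of order $p-1$ with continuous initial and transition densities. In a cut at $y_i$, all nodes other than the last $p$ inputs lie in a single block. Hence $w\le p+1$, and the exponent is bounded below independently of $d$.

**Two recursions.** Let $y_i=g_i(y_{i-1},x_i)$ and $y_i'=g_i'(y'_{i-1},x_i)$, where the first gates read only $x_1$, and let the output read $(y_d,y_d')$. Take the cut consisting of all nodes except the output. Each recursion forms one block, and each input is a block by itself. Thus $w_0=d$. The rate is no better than for unstructured Hölder densities, although no gate has more than two arguments.

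**Overlapping receptive fields.** Suppose that each gate reads two adjacent nodes of the preceding layer, and layers are added until one node remains. If the pairs are disjoint, the graph is a binary tree and the effective dimension is two. Now suppose that all adjacent pairs are used, and take the cut consisting of all nodes except the output. Induction from the top shows that the nodes of each layer lie in distinct blocks and that the interior ones are roots. Hence $w_0\ge d-2$.

## 6. Conclusions

For Hölder densities computed by continuous scalar gates, block width decides whether the wiring alone circumvents the curse of dimensionality. On trees, smoothness of the hidden components is unnecessary, and contrastive learning attains the minimax rate up to logarithms. On families of unbounded block width, no dimension-free exponent is possible without further assumptions.

The exact exponent for a general graph remains open between $\underline d$ and $\overline d$. Our results concern approximate global minimizers of the empirical risk and do not address the cost of finding them.

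## Appendix A. Proofs of lemmas and theorems

The constant $C$ may change from line to line. It depends only on $B_0$ in Appendix A.1, and only on $\beta$, $B_0$ and $w$ in Appendices A.2 and A.3.

### A.1 Proof of Lemma 5

**Proof** The vectors $V_i=(X_i,\tilde Z_i,Z_{2i-1},Z_{2i})$ are independent with a common law $P$. Let $P_n$ be their empirical law, and write $\hat R(f)=P_n\ell_f$. Then
$$
P\ell_f=\int\{f_{\mathcal M}\phi_1(f)+\phi_0(f)\}.
$$
The derivative of $u\mapsto p\phi_1(u)+\phi_0(u)$ is $(u-p)/\{u(1+u)\}$. Both $f$ and $f_{\mathcal M}$ take values in $[1/2,B_0]$. Hence $g_f=\ell_f-\ell_{f_{\mathcal M}}$ satisfies
$$
C^{-1}\|f-f_{\mathcal M}\|_2^2\le Pg_f\le\|f-f_{\mathcal M}\|_2^2. \tag{2}
$$
The functions $\phi_0,\phi_1$ are Lipschitz on this interval, and $f_0\le B_0$. Therefore $|g_f|\le L$ and $Pg_f^2\le LPg_f$ for some $L=L(B_0)$.

We use offset symmetrization (Liang et al., 2015). Put $q_f=2g_f-g_f^2/(2L)$ and $c=1/(18L)$. Since $|q_f|\le3|g_f|$,
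$$
\begin{aligned}
Pg_f-2P_ng_f&\le2(P-P_n)g_f-Pg_f^2/L\\
&=(P-P_n)q_f-(P+P_n)g_f^2/(2L)\\
&\le(P-P_n)q_f-c(P+P_n)q_f^2 .
\end{aligned}
$$
Introducing an independent copy of the sample and independent random signs $\epsilon_i$ gives
$$
\mathbb E\sup_f(Pg_f-2P_ng_f)\le\frac2n\,\mathbb E\sup_f\sum_{i=1}^n\{\epsilon_iq_f(V_i)-cq_f(V_i)^2\}.
$$
For a fixed number $q$, we have $\mathbb E\exp\{2c(\epsilon_iq-cq^2)\}\le1$. The expected maximum of the sum over $\mathcal N$ fixed functions is thus at most $(\log\mathcal N)/(2c)$.

There are at most $\mathcal S^{C\mathcal S}$ connection patterns. By Lemma 15, $\mathcal F_n$ has a $2/n$-net on the $4n$ sample points, in the maximum norm and consisting of members of $\mathcal F_n$, with $\log\mathcal N\le C\mathcal S\mathcal D\log\mathcal S\log n$. Passing to this net changes the sum by at most $C$. Consequently,
$$
\mathbb E\,Pg_{\hat f_{\mathcal M}}\le2\,\mathbb EP_ng_{\hat f_{\mathcal M}}+C\mathcal S\mathcal D\log\mathcal S\,\frac{\log n}n .
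$$
Finally, $\mathbb EP_ng_{\hat f_{\mathcal M}}\le\inf_fPg_f+1/n$. The lemma follows from (2) and $\tilde f_n-f_0=2(\hat f_{\mathcal M}-f_{\mathcal M})$. ∎

### A.2 Proof of Theorem 6

Let $s$ be the largest integer strictly below $\beta$. Set
$$
M=3wN,\qquad\theta=1+1/M,\qquad h=\Big(\frac{\varepsilon}{4eMB_0}\Big)^{1/\beta},\qquad\eta=2B_0h^\beta+2\delta .
$$
We shall interpolate up to $M$ times in succession. To avoid an exponential loss, we need an interpolation rule with norm close to one.

**Lemma 12 (Interpolation)** *There are a set $G\subset[0,1]$ with $|G|\le CM/h$ and functions $\lambda_a$, $a\in G$, with the following properties. For every $t\in[0,1]$, at most $2s+2$ of the numbers $\lambda_a(t)$ are nonzero, $\sum_a|\lambda_a(t)|\le\theta$, and*
$$
\Big|u(t)-\sum_a\lambda_a(t)u(a)\Big|\le2B_0h^\beta\qquad\text{for all }u\in\mathcal H^\beta([0,1],B_0).
$$

**Proof** Let $L_0,\dots,L_s$ be the Lagrange polynomials for the nodes $0,\dots,s$. There is $C_s\ge1$ such that $\sum_i|L_i(\tau)|\le1+C_s|\tau|$ on $[-1,1]$. Put $R=\lceil C_sM\rceil$, $p=\lceil2(s+1)R/h\rceil$ and $G=\{0,1/p,\dots,1\}$. Let $e_j=1$ if $j\le p/2$, and $e_j=-1$ otherwise. Define the weights by
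$$
\sum_a\lambda_a(t)u(a)=\sum_{j=0}^p(1-|pt-j|)_+\sum_{i=0}^sL_i\Big(\frac{e_j(pt-j)}R\Big)\,u\Big(\frac{j+e_jiR}p\Big). \tag{3}
$$
All evaluation points belong to $G$. The hat functions sum to one, and at most two are nonzero at $t$. For those two, the argument of $L_i$ has modulus at most $1/R$. This proves the first two assertions.

The rule reproduces polynomials of degree at most $s$ and uses only points within distance $h$ of $t$. Subtracting the Taylor polynomial of $u$ at $t$ gives the error bound. ∎

Let $I$ be a set of inputs and $z\in[0,1]^I$. A finitely supported signed measure $\mu$ on $[0,1]^I$ is a *$t$-step expansion* of $z$ if
$$
\sum_a|\mu(a)|\le\theta^t
\quad\text{and}\quad
\sup_y\Big|f_0(z,y)-\sum_a\mu(a)f_0(a,y)\Big|\le t\theta^t\eta ,
$$
where $y$ ranges over the remaining coordinates. Two facts are immediate:

- An expansion of some coordinates, with the other coordinates held fixed, is an expansion of the whole vector.
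- Replacing every atom of a $t$-step expansion by a $t'$-step expansion gives a $(t+t')$-step expansion.

**Lemma 13 (Compression)** *Let $K=d|G|$. For every closed set $U$ there is a set $\Lambda(U)\subset[0,1]^{I(U)}$ of at most $K^{b(U)}$ points such that every $z\in[0,1]^{I(U)}$ has a $b(U)$-step expansion supported on at most $(2s+2)^{b(U)}$ points of $\Lambda(U)$.*

**Proof** Fix gates that compute $f^\circ$. Number the blocks containing inputs from $1$ to $b=b(U)$, in a topological order of their roots. Split $z=(z_1,\dots,z_b)$ accordingly. By closedness and (B1), the value of the $j$th root depends only on $z_1,\dots,z_j$.

Suppose that the first $j-1$ groups of inputs have been fixed at $a_1,\dots,a_{j-1}$. The $j$th root is then a continuous function $\chi$ of $z_j$. Join a minimizer of $\chi$ to a maximizer by changing one coordinate at a time. This path lies in at most $d$ axis-parallel chords of the cube, each a copy of $[0,1]$. The copies of $G$ on these chords give at most $K$ choices for $a_j$. These choices depend only on $a_1,\dots,a_{j-1}$.

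For any $z_j$, the intermediate value theorem gives a point $z_j'$ on the path with $\chi(z_j')=\chi(z_j)$. Replace $z_j$ by $z_j'$. By (B1) and induction in topological order, no node outside the block changes its value, whatever the remaining inputs are. The output is either outside the block or its root. Hence $f^\circ$ is unchanged, and $f_0$ changes by at most $2\delta$.

Now apply Lemma 12 to $f_0$ along the chord containing $z_j'$. The weights do not depend on the remaining inputs. We obtain a one-step expansion of $(a_1,\dots,a_{j-1},z_j)$ on the chosen points. Performing this for $j=1,\dots,b$ proves the lemma, with $\Lambda(U)$ the set of all possible $(a_1,\dots,a_b)$. ∎

The set $\Lambda(\emptyset)$ has one element, and $\Lambda(\{v\})=G$ for an input $v$. We refer to an application of Lemma 13 as *compressing to* $\Lambda(U)$.

**Proof of Theorem 6**

*Step 1. The sets used have at most $w$ input blocks.* This holds for cuts by definition. If $U\subseteq U'$ are closed, reverse topological induction shows that each block of $U$ lies in a block of $U'$. For a gate $v$, the set $\mathrm{An}(v)\setminus\{v\}$ is a cut with the same inputs as $\mathrm{An}(v)$. Hence $b(\mathrm{An}(v))\le w$. This also holds when $v$ is an input.

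*Step 2. A recursion over the graph.* Consider pairs $(v,U)$ in which $v$ is a gate and $U$ is a cut at $v$, or $v$ is an input and $U=\emptyset$. For each such pair we construct a matrix $T_{v,U}(x)$, indexed by $\Lambda(U)\times\Lambda(\mathrm{An}(v))$, with the following property:

> Row $a$ is an expansion of the point equal to $a$ on $I(U)$ and to $x$ on the other inputs of $\mathrm{An}(v)$. The number of steps is at most $3w|\mathrm{An}(v)\setminus U|-2w$.

For an input $v$, use the weights $\lambda_a(x_v)$.

For a gate $v$ with predecessors $u_1,\dots,u_l$, put $U_0=U$ and $U_j=U_{j-1}\cup\mathrm{An}(u_j)$. Each $U_j$ is a cut at $v$, and $U_l=\mathrm{An}(v)\setminus\{v\}$. We construct matrices $W_j$ whose row $a$ expands the point $(a,x_{I(U_j)\setminus I(U)})$ on $\Lambda(U_j)$. Let $W_0$ be the identity. If $u_j\in U_{j-1}$, let $W_j=W_{j-1}$.

Otherwise, put $U'=U_{j-1}\cap\mathrm{An}(u_j)$. We check that $(u_j,U')$ is an allowed pair. If $u_j$ is an input, then $U'=\emptyset$. If it is a gate, take $y\in U'$ with no successor in $U'$. Either $y$ has a successor in $U_{j-1}\setminus U'$, or it has no successor in $U_{j-1}$ and so has an edge to $v$ or out of $\mathrm{An}(v)$. In both cases $y$ has a successor outside $\mathrm{An}(u_j)$, as required.

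Starting from $a'\in\Lambda(U_{j-1})$, perform three operations.

1. Compress the coordinates of $a'$ in $I(U')$ to $\Lambda(U')$. Let $P$ be the matrix of weights.
2. Apply $T_{u_j,U'}(x)$. This replaces the coordinates in $I(\mathrm{An}(u_j))$ by points $c\in\Lambda(\mathrm{An}(u_j))$.
3. The point on $I(U_j)$ is now determined by $(a',c)$. Compress it to $\Lambda(U_j)$, and let $Q$ be the matrix of weights.

The matrices $P$ and $Q$ do not depend on $x$ and have at most $C$ nonzero entries per row. We obtain
$$
W_j[a,a'']=\sum_{a',c}W_{j-1}[a,a']\;(PT_{u_j,U'})[a',c]\;Q[(a',c),a'']. \tag{4}
$$
Finally, compress from $\Lambda(U_l)$ to $\Lambda(\mathrm{An}(v))$ to obtain $T_{v,U}$.

The sets $\mathrm{An}(u_j)\setminus U_{j-1}$ partition $\mathrm{An}(v)\setminus(U\cup\{v\})$. Each recursive call is accompanied by at most $2w$ further steps, and the final compression takes at most $w$. This proves the stated step count. It also shows that the recursion visits each node of $\mathrm{An}(v)\setminus U$ exactly once.

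Apply the construction to the output $o$ with $U=\emptyset$. Since $\theta^M\le e$,
$$
\sup_x\Big|f_0(x)-\sum_cT_{o,\emptyset}(x)[c]\,f_0(c)\Big|\le eM\eta\le\frac\varepsilon2+17wN\delta . \tag{5}
$$

*Step 3. Counting operations.* Formula (4) uses at most
$$
CK^{\,b(U)+b(U_{j-1})+b(\mathrm{An}(u_j))}
$$
arithmetic operations. The final compression uses at most $CK^{b(U)+b(U_l)}$. By Step 1, both exponents are at most $3w$.

In a tree, every recursive call has $U=\emptyset$, while $b(U_j)=j$ and $b(\mathrm{An}(u_j))=1$. Both exponents are then at most $r$.

In (3), the arguments of the $L_i$ may be clipped to $[-1,1]$ without changing the weights. ReLU units compute these clipped arguments and the hat functions exactly. From them, the sum in (5) is computed in at most $CN$ layers of linear combinations and pairwise products, using
$$
H\le CNK^{\overline d}
$$
operations. All coefficients and all exact values in these layers are bounded by $C$, because every expansion has total weight at most $e$.

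*Step 4. Passing to a network.* Replace each product by the network of Lemma 16 with accuracy $\xi$. As long as the accumulated error is at most one, each layer multiplies it by at most $CH$ and adds at most $\xi$. Choosing $\xi=\varepsilon(CH)^{-CN}$ makes the final error at most $\varepsilon/2$. Linear values are transmitted exactly through $y=y_+-(-y)_+$.

The resulting network has depth at most $CN^2\log(H/\varepsilon)$ and size at most $CHN\log(H/\varepsilon)$. Since $K\le CN^{2+1/\beta}\varepsilon^{-1/\beta}$, these are the claimed bounds. ∎

### A.3 Proof of Theorem 8

**Proof** Take $\varphi$ from Theorem 6 and clip $(1+\varphi)/2$ to $[1/2,B_0]$. The result belongs to $\mathcal F_n$ and is uniformly within $\varepsilon+17wN\delta$ of $f_{\mathcal M}$. For the chosen $\varepsilon$, we have $\varepsilon^{-\overline d/\beta}/n=\varepsilon^2$. Both $\log(N/\varepsilon)$ and $\log\mathcal S_\varepsilon$ are at most $C\log(Nn)$. Lemma 5 gives the result. ∎

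### A.4 Proof of Lemma 9

**Proof** Choose a cut $U$, at a gate $v$, for which $\max\{\lceil\sqrt{b(U)}\,\rceil,b_0(U)\}=m$. By (B1) and (B2), the edges between blocks follow the topological order of their roots.

*Step 1. Ordering the blocks.* We give the blocks distinct real heights and select two edges from each root:

- a *down edge*, ending in a lower block or in $\mathrm{An}(v)\setminus U$;
- an *up edge*, ending in a higher block, at $v$, or outside $\mathrm{An}(v)$.

This adapts the $st$-numbering of Lempel et al. (1967) and the independent trees of Itai and Rodeh (1988). Treat the roots $u$ in reverse topological order. There are three cases.

1. If $u$ has successors in two blocks, place its block strictly between them and use the corresponding edges.
2. If $u$ has successors in exactly one block $\mathcal B'$, then by (B3) it also has a successor $y\notin U$. When $y\in\mathrm{An}(v)$, use $u\to y$ as the down edge and place the new block below $\mathcal B'$. Otherwise use $u\to y$ as the up edge and place the new block above $\mathcal B'$. The other selected edge goes into $\mathcal B'$.
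3. If $u$ has no successor in $U$, the definition of a cut supplies an up edge. The first edge of a path from $u$ to $v$ is a down edge. The two may coincide if they end at $v$. Any unused height will do.

Write $\mathcal B\prec\mathcal B'$ if following up edges from $\mathcal B$ leads to $\mathcal B'$. A partially ordered set of $b(U)$ elements has a chain or an antichain of at least $\sqrt{b(U)}$ elements. Also, the $b_0(U)$ blocks that no edge enters form an antichain. Hence there are $m$ blocks containing inputs that form either a chain or an antichain. Call them *active*, and select one input $x_i$ in the $i$th active block. All other inputs will be ignored.

*Step 2. Two messages in one real number.* Let $\alpha(y)$ be the distance from $y$ to $2\mathbb Z$. Let $\iota$ be a continuous function equal to $q$ on $[2q,2q+1]$ for each integer $q$. Then
$$
\alpha(a+2q)=a,\qquad\iota(a+2q)=q\qquad(a\in[0,1],\ q\in\mathbb Z).
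$$
Put $\pi(t)=\sum_{j=0}^{k-1}\psi(kt-j)$. Choose a continuous function $J$ equal to $j$ on the support of $t\mapsto\psi(kt-j)$ for each $j$. Choose a continuous $\tilde\sigma:\mathbb R\to[0,1]$ with $\tilde\sigma(\sum_ik^{i-1}j_i)=\sigma(j)$ for every index vector $j$.

A block whose root has value $y$ can send an *address* and an *amplitude*. These are continuous functions of $y$, evaluated by the receiving gate:

| Block | Address | Amplitude |
|---|---|---|
| inactive | $\iota(y)$ | $\alpha(y)$ |
| $i$th active | $\iota(y)+k^{i-1}J(\alpha(y))$ | $\pi(\alpha(y))$ |

Amplitudes always lie in $[0,1]$.

Inside each block, fix a spanning tree directed toward the root, as permitted by (B2). Each gate decodes its predecessors in this tree by $\alpha$ and $\iota$, ignoring unselected inputs. It multiplies the $\alpha$-values and any incoming amplitudes to obtain $a$. It adds the $\iota$-values and any incoming addresses to obtain $q$. It then outputs $a+2q$. All these gates are continuous. If every address entering a block is an integer, its root has value
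$$
(\text{product of incoming amplitudes and of the selected input, if any})+2(\text{sum of incoming addresses}). \tag{6}
$$

Call $x_i$ *good* if $\pi(x_i)>0$, and *bad* otherwise. For a good input, $J(x_i)$ is an integer.

*Step 3. The antichain case.* Send addresses along the down paths from the active blocks, and amplitudes along their up paths. No amplitude enters an active block.

The gates in $\mathrm{An}(v)\setminus U$ add the addresses along a spanning tree directed toward $v$. The gate $v$ applies $\tilde\sigma$ to the total and multiplies by the amplitudes it receives. The gates outside $\mathrm{An}(v)$ multiply this value and all remaining amplitudes along a spanning tree directed toward the output.

If all selected inputs are good, every address is an integer and (6) holds in every block. The output is
$$
\tilde\sigma\Big(\sum_ik^{i-1}J(x_i)\Big)\prod_i\pi(x_i)=F_\sigma(x). \tag{7}
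$$

Otherwise, let $\mathcal B$ be the highest active block with a bad input. Addresses move only downward. By induction on decreasing height, every block higher than $\mathcal B$ sends only integer addresses. Hence (6) holds in $\mathcal B$ and in all higher blocks. The block $\mathcal B$ sends amplitude zero. Every block on its up path is higher and therefore passes on zero. The output is $0=F_\sigma(x)$.

*Step 4. The chain case.* Number the active blocks so that $\mathcal B_1\prec\dots\prec\mathcal B_m$. Now send addresses along the up path $\Pi$ from $\mathcal B_1$ to $\mathcal B_m$, and amplitudes along the down paths from the active blocks. Modify the amplitude of $\mathcal B_m$ by multiplying it by $\tilde\sigma$ of the address of $\mathcal B_m$. All gates outside $U$ multiply the amplitudes along a spanning tree directed toward the output.

The down path from $\mathcal B_i$ never returns to $\Pi$. Indeed, later blocks of $\Pi$ are higher than $\mathcal B_i$, and earlier ones precede it topologically. Thus blocks on $\Pi$ receive no amplitudes, and blocks off $\Pi$ receive no addresses.

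If all selected inputs are good, (6) again yields (7). Otherwise, the first active block with a bad input receives only integer addresses and sends amplitude zero. This zero reaches the output. In both cases the architecture computes $F_\sigma$. ∎

### A.5 Proof of Theorem 10

**Proof** Let $m=\underline d$, and let $k$ be the smallest even integer with $k\ge n^{1/(2\beta+m)}$. Divide the $k^m$ grid cells into $q=k^m/2$ pairs. For $\tau\in\{0,1\}^q$, let $\sigma_\tau$ equal one on exactly one cell of each pair, as specified by $\tau$. The integral $\mu=\int F_{\sigma_\tau}$ does not depend on $\tau$. Define
$$
f_\tau=1+\kappa(F_{\sigma_\tau}-\mu),\qquad\kappa=c_0k^{-\beta}.
$$
For a sufficiently small $c_0=c_0(\beta,m)\le1/4$, each $f_\tau$ is a density in $\mathcal H^\beta([0,1]^d,2)$ with values in $[3/4,5/4]$. By Lemma 9, followed by an affine change in the output gate, $f_\tau\in\mathcal P(\mathcal A)$.

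If $\tau$ and $\tau'$ differ in one position, then
$$
\|f_\tau-f_{\tau'}\|_2^2=\Delta:=2\kappa^2k^{-m}\|\psi\|_2^{2m}.
$$
The Kullback–Leibler divergence between the corresponding laws of the sample is at most $4n\Delta/3\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\hat f$, estimate each coordinate of $\tau$ by choosing the closer alternative in $L_2$ on its pair of cells. Each wrong coordinate contributes at least $\Delta/4$ to $\|\hat f-f_\tau\|_2^2$. Lemma 17 yields
$$
\mathfrak M_n(\mathcal A)\ge\frac{q\Delta}{16}=\frac{\kappa^2\|\psi\|_2^{2m}}{16}\ge c_4n^{-2\beta/(2\beta+m)}.\qquad∎
$$

## Appendix B. Supporting definitions and lemmas

**Definition 14 (Hölder class)** *Let $s$ be the largest integer strictly below $\beta$. The class $\mathcal H^\beta([0,1]^d,B_0)$ consists of the functions whose partial derivatives of order at most $s$ are bounded by $B_0$, and whose partial derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B_0$ in the Euclidean norm.*

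**Lemma 15 (Bartlett et al., 2019, Theorem 7; Anthony and Bartlett, 1999, Theorem 12.2)** *ReLU networks with a fixed connection pattern, depth $\mathcal D$ and size $\mathcal S\ge2$ have pseudo-dimension at most $C\mathcal S\mathcal D\log\mathcal S$, for a universal $C$. A class of $[0,B]$-valued functions of pseudo-dimension $V$ has, on any $p$ points, an $\epsilon$-cover in the maximum norm of cardinality at most $(1+pB/\epsilon)^V$.*

Clipping does not increase the pseudo-dimension.

**Lemma 16 (Yarotsky, 2017, Proposition 3)** *For $L\ge1$ and $\xi\in(0,1/2)$, there is a ReLU network that approximates $(x,y)\mapsto xy$ within $\xi$ on $[-L,L]^2$ and has depth and size at most $C_L\log(1/\xi)$.*

**Lemma 17 (Assouad's lemma; Tsybakov, 2009, Theorem 2.12)** *Let $P_\tau$, $\tau\in\{0,1\}^q$, be probability measures whose total variation distance is at most $1/2$ whenever the indices differ in one position. Then every estimator of $\tau$ has expected Hamming error at least $q/4$ for some $\tau$.*
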